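# A METHOD OF CENTERS WITH POLYLOGARITHMIC LOCAL COMPLEXITY FOR REGULAR CONTROL-AFFINE OPTIMAL CONTROL PROBLEMS WITH CONTROL CONSTRAINTS AND STATE CONSTRAINTS OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present an algorithm for optimal control problems with nonlinear control-affine dynamics, a positive definite quadratic control cost, convex control constraints, end-point inequalities, and state constraints of arbitrary orders. Suppose that it is started near a Kuhn-Tucker pair which satisfies a second order sufficient condition and a constraint qualification. Then it reaches accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ integrations of the state and adjoint equations and $O(\log^{11/2}(1/\varepsilon))$ Riccati sweeps, all taken to be exact. For linear dynamics and constraints with convex costs, any starting point may be used. Neither strict complementarity nor finiteness of the set of junction times is assumed.

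## 1. Introduction

A state constrained optimal control problem imposes one inequality at every instant, and so its cost cannot be estimated by counting constraints. Polak, Yang and Mayne [Pol.1] used integral barrier functions to reduce problems with state and control constraints to a sequence of tractable ones. They established convergence without a rate, and observed that the expected ill-conditioning did not appear in their experiments. This paper addresses the quantitative question behind that observation: how many differential equations must be integrated to reach accuracy $\varepsilon$? For control-affine problems with a positive definite quadratic control cost, near a regular solution, we show that a power of $\log(1/\varepsilon)$ suffices. The exponent does not depend on the orders of the constraints.

We review the earlier results in order of increasing difficulty. After discretization on $N$ points, a linear-quadratic problem can be solved by an interior point method with $O(N)$ work per step [Wri.1]. However, the standard bound on the number of steps grows like $\sqrt N$. In function space, Weiser [Wei.1] obtained linear convergence of a path following method in a setting without pure state constraints.

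With pure state constraints, the multipliers are measures. Convergence of barrier methods is proved in [Sch.1, Mal.1]. Kruse and Ulbrich [Kru.1] give complexity estimates for a smoothed elliptic problem. Azmi and De Marchi [Azm.1] bound the number of proximal gradient steps in terms of curvature constants which grow as the barrier parameter decreases. The Lagrange-Newton method [Alt.1] converges rapidly for first order constraints, but each of its steps is itself a state constrained problem.

The hardest problems combine control constraints with state constraints of higher order. Shooting methods [Bon.1] and multiple-arc spectral methods [Tre.1] require a finite sequence of arcs. Such a sequence need not exist: in Robbins' third order example [Rob.1], infinitely many contact times accumulate. We know of no published polylogarithmic bound on the total work for this class.

Our algorithm has two levels. The outer level is the extragradient method [Kor.1], applied to an augmented Lagrangian. A constraint of order $k$ is measured in the Sobolev norm of order $k$. In these norms we prove an error bound, which gives linear convergence by the argument of [Tse.1]. The inner level computes the resulting Sobolev projections by a method of centers. Its weights are the damped leverage scores of [Bra.1], which derive from [Lee.1], as does the use of two norms to measure centrality. Those papers obtain a number of steps of order the square root of the dimension. We remove the dimension by localizing one of the norms in time. For this we use the energy decay argument of [Tou.1] and the commutator argument of [Com.1]. For regular weights, the locality of the kernels involved is familiar from spline smoothing [Sil.1].

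Section 2 presents the outer level as a conceptual algorithm. Section 3 makes it implementable and contains the main result, Theorem 3.2. Section 4 derives our constraint qualification from classical independence conditions.

## 2. A Conceptual Algorithm

Let $G \triangleq \{u\in L_2^m[0,1] \mid u(t)\in U \text{ a.e.}\}$, let $x^u$ be the solution of

$$\dot x = h_0(x)+h_1(x)u,\qquad x(0)=x_0\in\mathbb R^n, \tag{2.1}$$

and let

$$f(u)\triangleq g^0(x^u(1))+\int_0^1 \big[\,l(x^u(t))+\tfrac12 u(t)^TRu(t)\big]\,dt .$$

We consider the problem

$$\mathbf P:\quad \min_{u\in G}\Big\{f(u)\ \Big|\ \max_{t\in[0,1]} g^j(x^u(t))\le 0,\ 1\le j\le q_1;\ \ g^j(x^u(1))\le0,\ q_1<j\le q\Big\}.$$

For $j\le q_1$, let $g^j_0\triangleq g^j$ and $g^j_{i+1}\triangleq(\partial g_i^j/\partial x)\,h_0$.

**Assumption 2.1.**

(i) The set $U$ is compact and convex, and $R$ is symmetric and positive definite.

(ii) The functions $h_0,h_1,l,g^j$ are infinitely differentiable, and $h_0,h_1$ grow at most linearly.

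(iii) For each $j\le q_1$ we have $g^j(x_0)<0$, and there is an integer $k_j\ge1$, the *order* of the constraint, such that $(\partial g^j_i/\partial x)\,h_1\equiv0$ for $0\le i\le k_j-2$. □

We first put all the constraints in a single form. For $k\ge1$, let $H_k$ be the Hilbert space of functions $y$ on $[0,1]$ with $y^{(k)}\in L_2$ and $y(0)=\dots=y^{(k-1)}(0)=0$, normed by $\|y\|\triangleq\|y^{(k)}\|_2$. Let $H_0$ be the space of constant functions. In each of these spaces,

$$|y(t)|\le\|y\|,\qquad |y(t)-y(t')|\le\|y\|\,|t-t'|^{1/2}. \tag{2.2}$$

For $j\le q_1$ and $i<k_j$, the $i$-th time derivative of $g^j(x^u)$ is $g_i^j(x^u)$. The $k_j$-th derivative is

$$g^j_{k_j}(x^u)+D^j(x^u)u,\qquad D^j\triangleq(\partial g^j_{k_j-1}/\partial x)\,h_1. \tag{2.3}$$

Let $b^j(t)\triangleq-\sum_{i<k_j}g^j_i(x_0)t^i/i!$ and $\Gamma^j(u)\triangleq g^j(x^u)+b^j\in H_{k_j}$. For $j>q_1$, let $k_j\triangleq0$, $b^j\triangleq0$ and $\Gamma^j(u)\triangleq g^j(x^u(1))$. Define $H\triangleq\prod_jH_{k_j}$, $Y^j\triangleq\{y\in H_{k_j}\mid y\le b^j\}$ and $Y\triangleq\prod_jY^j$. Then the problem becomes

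$$\mathbf P:\quad\min\{f(u)\mid u\in G,\ \Gamma(u)\in Y\}.$$

Because (2.1) and (2.3) are affine in $u$, the maps $f$ and $\Gamma$ are smooth on $L_2^m$, and their derivatives are bounded on bounded sets. Let $L(u,\nu)\triangleq f(u)+\langle\nu,\Gamma(u)\rangle$. By (2.3), $L$ is an integral cost plus an end-point cost. Hence $\nabla_uL$ is obtained from one integration of the state equation and one of the adjoint equation.

Each $Y^j$ contains a function $\bar y^j$ with $\min_t(b^j-\bar y^j)>0$, namely a large negative multiple of $t^{k_j}$. By the multiplier theorem for convex problems with a Slater point, a normal vector $\nu^j$ to $Y^j$ at $y^j$ has the form

$$\langle\nu^j,\phi\rangle=\int\phi\,d\lambda^j, \tag{2.4}$$

where $\lambda^j\ge0$ is a measure carried by $\{t\mid y^j(t)=b^j(t)\}$. Since $\|\phi\|_\infty\le\|\phi^{(k_j)}\|_1$, and by the choice $\phi=y^j-\bar y^j$,

$$\|(\nu^j)^{(k_j)}\|_\infty\le\lambda^j([0,1])\le\frac{\|\nu^j\|\,\|y^j-\bar y^j\|}{\min_t(b^j-\bar y^j)}. \tag{2.5}$$

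Let $(\hat u,\hat\nu)$ be a Kuhn-Tucker pair. Thus $\hat u$ is feasible, $\hat\nu$ is normal to $Y$ at $\hat y\triangleq\Gamma(\hat u)$, and $-\nabla_uL(\hat u,\hat\nu)$ is normal to $G$ at $\hat u$. We write $\hat s^j\triangleq b^j-\hat y^j$ for the slacks, $\Gamma'\triangleq\Gamma'(\hat u)$, and $L''(v)\triangleq\nabla^2_{uu}L(\hat u,\hat\nu)(v,v)$.

**Assumption 2.2.**

(a) We have $L''(v)>0$ for every $v\ne0$ in the closed tangent cone of $G$ at $\hat u$ such that $f'(\hat u)v=0$ and $(\Gamma'v)^j\le0$ on $\{\hat s^j=0\}$ for all $j$.

(b) There is a constant $C_1$ such that, for every $\phi\in H$ with $\max_j\|(\phi^j)^{(k_j)}\|_\infty\le1$, there is a $v\in L_2^m$ with

$$\|v\|\le C_1\|\phi\|,\qquad \hat u\pm v/C_1\in G,\qquad |(\Gamma'v-\phi)^j(t)|\le C_1\|\phi\|\sqrt{\hat s^j(t)}\quad\forall j,t.\qquad\square$$

Part (a) is the classical second order condition on the critical cone. Part (b) is our constraint qualification. Section 4 shows that it follows from linear independence of the nearly active constraints, and that it also allows the control to be saturated at a touch point.

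By the *convex case* we mean that $h_0,g^1,\dots,g^q$ are affine, $h_1$ is constant, and $l,g^0$ are convex. Then $\Gamma$ is affine, $f$ is strongly convex, and (a) holds automatically.

For $\zeta=(u,y,\nu)$ and $\rho>0$, let $\psi\triangleq\Gamma(u)-y$ and

$$F(\zeta)\triangleq\big(\nabla_uL(u,\nu+\rho\psi),\ -\nu-\rho\psi,\ -\psi\big).$$

Let $\Pi$ be the projection onto $Z\triangleq G\times Y\times H$, and let $\hat\zeta\triangleq(\hat u,\hat y,\hat\nu)$. The Kuhn-Tucker conditions give $\hat\zeta=\Pi(\hat\zeta-\sigma F(\hat\zeta))$ for all $\sigma>0$.

**Algorithm 2.1.**

*Data:* $\zeta_0$, $\rho>0$, $\sigma>0$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $\tilde\zeta_i=\Pi(\zeta_i-\sigma F(\zeta_i))$.

*Step 2:* Compute $\zeta_{i+1}=\Pi(\zeta_i-\sigma F(\tilde\zeta_i))$. Increase $i$ by one and return to Step 1. □

In this section, $c$ and $C$ denote positive constants which do not depend on $\zeta$.

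**Lemma 2.1.** Suppose that Assumptions 2.1 and 2.2(a) hold. For every sufficiently large $\rho$ there is an $r_0>0$ such that, for all $\zeta\in Z$ with $\|\zeta-\hat\zeta\|\le r_0$,

$$\langle F(\zeta),\zeta-\hat\zeta\rangle\ge c\,(\|u-\hat u\|^2+\|y-\hat y\|^2). \tag{2.6}$$

In the convex case, $\rho>0$ and $r_0>0$ may be chosen arbitrarily.

**Proof.** Let $\Delta\triangleq(u-\hat u,y-\hat y)$, and define the linear maps

$$A(v,\phi)\triangleq\langle\nabla_uL(\hat u,\hat\nu),v\rangle-\langle\hat\nu,\phi\rangle,\qquad J(v,\phi)\triangleq\Gamma'v-\phi .$$

The Kuhn-Tucker conditions give $A(\Delta)\ge0$. Both $\psi$ and $\Gamma'(u)(u-\hat u)-(y-\hat y)$ equal $J\Delta+O(\|\Delta\|^2)$. Hence, for fixed $\rho$,

$$\langle F(\zeta),\zeta-\hat\zeta\rangle=A(\Delta)+L''(u-\hat u)+\rho\|J\Delta\|^2+O(\|\zeta-\hat\zeta\|\,\|\Delta\|^2).$$

It therefore suffices to find a $\rho_0$ such that

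$$A(\Delta)+L''(u-\hat u)+\rho_0\|J\Delta\|^2\ge\|\Delta\|^2/\rho_0$$

whenever $(u,y)\in G\times Y$ and $\|\Delta\|\le1/\rho_0$.

If there is none, there are such differences $\Delta_i=t_i(v_i,\phi_i)$, with $0<t_i\le1/i$ and $\|(v_i,\phi_i)\|=1$, for which

$$A(v_i,\phi_i)/t_i+L''(v_i)+i\|J(v_i,\phi_i)\|^2<1/i .$$

Thus $A(v_i,\phi_i)\to0$, $J(v_i,\phi_i)\to0$ and $\limsup L''(v_i)\le0$. Pass to a subsequence with weak limit $(v,\phi)$. Then $v$ is tangent to $G$, $\phi=\Gamma'v$, $\phi^j\le0$ on $\{\hat s^j=0\}$, and $f'(\hat u)v=A(v,\phi)=0$.

The form $L''(v)$ is the sum of $\int v^TRv$ and of terms which contain the first variation $\delta x$ of the state as a factor. The map $v\mapsto\delta x$ is compact from $L_2^m$ into the continuous functions, so these terms are weakly sequentially continuous. Hence $L''(v)\le0$, and $v=0$ by Assumption 2.2(a). But then $\int v_i^TRv_i\to0$. It follows that $v_i\to0$ and $\phi_i\to0$ in norm, which is a contradiction.

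In the convex case, the left side of (2.6) is at least $c\|u-\hat u\|^2+\rho\|J\Delta\|^2$ on all of $Z$, and (2.6) follows. □

The next lemma controls the multiplier.

**Lemma 2.2.** Suppose that Assumptions 2.1 and 2.2(b) hold, and fix $\rho,\sigma,r_0>0$. For $\|\zeta-\hat\zeta\|\le r_0$, let $\tilde\zeta\triangleq\Pi(\zeta-\sigma F(\zeta))$ have first components $\tilde u,\tilde y$, and let

$$\delta\triangleq\|\zeta-\tilde\zeta\|+\|\tilde u-\hat u\|+\|\tilde y-\hat y\| .$$

Then $\|\zeta-\hat\zeta\|\le C\delta$.

**Proof.** Clearly $\|u-\hat u\|$, $\|y-\hat y\|$ and $\|\psi\|$ are at most $C\delta$. The vector $\nu'\triangleq\nu+\rho\psi+(y-\tilde y)/\sigma$ is normal to $Y$ at $\tilde y$, and $\|\nu'-\nu\|\le C\delta$. It remains to bound $\phi\triangleq\nu'-\hat\nu$.

Let $\lambda^j$ and $\hat\lambda^j$ represent $\nu'$ and $\hat\nu$ as in (2.4). By (2.5), their masses and the norms $\|(\phi^j)^{(k_j)}\|_\infty$ are at most $C$. We apply Assumption 2.2(b) to $\phi/C$ and rescale. This gives a $v$ with

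$$\|v\|\le C\|\phi\|,\qquad\hat u\pm cv\in G,\qquad|(\Gamma'v-\phi)^j|\le C\|\phi\|\sqrt{\hat s^j}.$$

Let $\xi\triangleq\nabla_uL(u,\nu+\rho\psi)+(\tilde u-u)/\sigma$ and $\hat\xi\triangleq\nabla_uL(\hat u,\hat\nu)$. Their negatives are normal to $G$ at $\tilde u$ and $\hat u$, respectively. In particular $\langle\hat\xi,v\rangle=0$, and so

$$\langle\xi-\hat\xi,\ \hat u-cv-\tilde u\rangle\ge0 .$$

Since $\|\xi-\hat\xi-\Gamma'^*\phi\|\le C\delta$, we obtain

$$\langle\phi,\Gamma'v\rangle\le C\delta(\|\phi\|+\delta). \tag{2.7}$$

Next, $\lambda^j$ is carried by $\{\tilde y^j=b^j\}$, and $\langle\hat\nu,\tilde y-\hat y\rangle\le0$. Therefore

$$\sum_j\int\hat s^j\,d\lambda^j=\langle\nu',\tilde y-\hat y\rangle\le\langle\phi,\tilde y-\hat y\rangle\le\delta\|\phi\| .$$

Because $\hat\lambda^j$ is carried by $\{\hat s^j=0\}$, the Schwarz inequality gives

$$\langle\phi,\phi-\Gamma'v\rangle\le C\|\phi\|\sum_j\int\sqrt{\hat s^j}\,d\lambda^j\le C\delta^{1/2}\|\phi\|^{3/2}. \tag{2.8}$$

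Adding (2.7) and (2.8), we find that $\|\phi\|^2\le C(\delta^2+\delta\|\phi\|+\delta^{1/2}\|\phi\|^{3/2})$. Hence $\|\phi\|\le C\delta$. □

**Theorem 2.1.** Suppose that Assumptions 2.1 and 2.2 hold. Let $\rho,r_0$ be as in Lemma 2.1. Let $\sigma>0$ be so small that $\sigma F$ has Lipschitz constant at most $1/2$ on the ball $\|\zeta-\hat\zeta\|\le r_0$. Then there is a $\vartheta<1$ such that, in Algorithm 2.1, $\|\zeta_i-\hat\zeta\|\le r_0/2$ implies

$$\|\zeta_{i+1}-\hat\zeta\|\le\vartheta\|\zeta_i-\hat\zeta\| .$$

**Proof.** Since $\Pi$ is nonexpansive, $\|\tilde\zeta_i-\hat\zeta\|\le3r_0/4$. The variational inequalities for the two projections give

$$\begin{aligned}\|\zeta_{i+1}-\hat\zeta\|^2\le{}&\|\zeta_i-\hat\zeta\|^2-\|\zeta_i-\tilde\zeta_i\|^2-\|\zeta_{i+1}-\tilde\zeta_i\|^2\\&+2\sigma\langle F(\zeta_i)-F(\tilde\zeta_i),\zeta_{i+1}-\tilde\zeta_i\rangle-2\sigma\langle F(\tilde\zeta_i),\tilde\zeta_i-\hat\zeta\rangle .\end{aligned}$$

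The fourth term on the right is at most $\frac14\|\zeta_i-\tilde\zeta_i\|^2+\|\zeta_{i+1}-\tilde\zeta_i\|^2$. By Lemma 2.1, the right side is therefore at most $\|\zeta_i-\hat\zeta\|^2-c\delta^2$, with $\delta$ as in Lemma 2.2. That lemma completes the proof. □

## 3. An Implementable Method of Centers

The projections onto $G$ and onto the end-point sets are pointwise operations, which we regard as available. What remains is the projection onto $Y^j$ for $j\le q_1$. It has the form

$$\min\{\tfrac12\|y-z\|^2\mid y\in H_k,\ y(t)\le b(t)\ \ \forall t\in[0,1]\}. \tag{3.1}$$

The point $z$ changes at every iteration, and we have no control over the contact set of its projection. We therefore need a bound which depends only on the size of the data.

**Assumption 3.1.** We are given $\bar y\in H_k$ and $M\ge2$ such that $\|z\|,\|\bar y\|,\|b\|_\infty\le M$, $\ b-\bar y\ge1/M$, and $|b(t)-b(t')|\le M|t-t'|^{1/2}$. □

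Until the end of the proof of Theorem 3.1, $c$ and $C$ depend only on $k$. Let $E:H_k\to L_2$ be the inclusion, so that $\|E^*\lambda\|\le\int|\lambda|$. For a continuous function $a\ge0$, let $K_a(t,t')$ be the reproducing kernel of $H_k$ with the norm $\|y\|_a^2\triangleq\|y\|^2+\int ay^2$. Its diagonal is

$$K_a(t)\triangleq K_a(t,t)=\max\{y(t)^2\mid\|y\|_a\le1\}\le1. \tag{3.2}$$

The diagonal is easy to compute. Write $\dot{\mathbf y}=A_0\mathbf y+e_ky^{(k)}$, where $\mathbf y=(y,\dots,y^{(k-1)})$, and solve

$$-\dot S=A_0^TS+SA_0-Se_ke_k^TS+a\,e_1e_1^T,\qquad S(1)=0. \tag{3.3}$$

Then $\|y\|_a^2=\int(y^{(k)}+e_k^TS\mathbf y)^2$. Hence $K_a(t)$ is the $(1,1)$ entry of the reachability Gramian of $(A_0-e_ke_k^TS,\,e_k)$ on $[0,t]$. By a *Riccati sweep* we mean the integration of (3.3) together with a fixed number of linear differential equations.

Our analysis rests on the fact that the kernel decays in the length defined by $aK_a$, at a rate independent of $a$.

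**Lemma 3.1.** For every continuous $a>0$,

$$|K_a(t,t')|\le C\sqrt{K_a(t)K_a(t')}\,\exp\Big(-c\Big|\int_t^{t'}aK_a\Big|\Big), \tag{3.4a}$$

$$\int_0^1aK_a\le C+C\Big(\int_0^1a\sqrt{K_a}\Big)^{2/3}. \tag{3.4b}$$

**Proof.** *(i) Cells.* For a closed interval $I$, let $\theta(I)$ be the minimum of $\int_Iap^2$ over monic polynomials of degree $k-1$. The minimizer $p$ is an orthogonal polynomial, and so it has $k-1$ distinct zeros in $I$. The product $|I|\theta(I)$ is continuous in the end points and is at most $\|a\|_\infty|I|^2$. Hence we can divide $[0,1]$, from the left, into finitely many *cells* with $|I|\theta(I)\le1$, with equality in all but the last. We call a cell *full* if equality holds.

For a cell $I$, let $V_I$ consist of the functions $\phi$ on $I$, with $\phi^{(k)}\in L_2$, which vanish at the zeros of $p$ and satisfy $\phi^{(k-1)}(\min I)=0$. The interpolation remainder formula gives $|\phi|\le|p|\max_I|\phi^{(k-1)}|$. Therefore

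$$\phi(t)^2\le p(t)^2|I|\int_I(\phi^{(k)})^2,\qquad\int_Ia\phi^2\le\int_I(\phi^{(k)})^2. \tag{3.5}$$

The elements of $H_k$ whose restrictions lie in $V_I$ form a closed subspace of codimension at most $k$. By (3.5), the diagonal of its reproducing kernel is at most $p^2|I|$ on $I$. Its orthogonal complement adds to $K_a$ at most $k$ squares $y^2$, each with $\int ay^2\le1$. Consequently,

$$\int_IaK_a\le k+1. \tag{3.6}$$

*(ii) A Poincaré inequality.* Let $I$ be full, and let $\mathcal E_I(y)\triangleq\int_I[(y^{(k)})^2+ay^2]$. Write $y=\pi+\phi$ on $I$, with $\phi\in V_I$ and $\pi$ a polynomial of degree less than $k$. By (3.5), $\int_Ia\pi^2\le2\mathcal E_I(y)$.

If $\xi$ is a complex root of $\pi$ and $t_\xi$ is the nearest point of $I$, then

$$2|I|\,|t-\xi|\ge|t-t_\xi|\max_{t'\in I}|t'-\xi|\qquad\forall t\in I.$$

Multiply these inequalities, and use $2|I|\ge|t-\min I|$ for each missing root. We obtain $(2|I|)^{k-1}|\pi|\ge|\tilde p|\max_I|\pi|$ on $I$, where $\tilde p$ is real and monic of degree $k-1$. Since $\int_Ia\tilde p^2\ge1/|I|$, it follows that

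$$\max_I\pi^2\le C|I|^{2k-1}\mathcal E_I(y).$$

Each of $\phi,\dots,\phi^{(k-1)}$ has a zero in $I$. Together with Markov's inequality for $\pi$, this gives

$$\max_I|y^{(i)}|^2\le C|I|^{2k-2i-1}\mathcal E_I(y),\qquad0\le i<k. \tag{3.7}$$

Let $\chi_I$ rise smoothly from $0$, on the left of $I$, to $1$, on its right, with $|\chi_I^{(i)}|\le C|I|^{-i}$ for $i\le k$. By (3.7), $\mathcal E_I(\chi_Iy)\le C\mathcal E_I(y)$.

*(iii) Decay.* Let $t<t'$ and $y\triangleq K_a(t,\cdot)$. Let $I_1,\dots,I_\nu$ be the cells inside $(t,t')$, in order; they are all full. By (3.6), $\int_t^{t'}aK_a\le(k+1)(\nu+2)$. If $\nu=0$, then (3.4a) follows from the Schwarz inequality.

Otherwise, let $T_0$ be the energy $\mathcal E(y)$ on $[\min I_1,1]$, and let $T_i$ be the energy on $[\max I_i,1]$. Then $T_0\le K_a(t)$. Since $\langle y,\chi_{I_i}y\rangle_a=(\chi_{I_i}y)(t)=0$, we have

$$T_i\le C\mathcal E_{I_i}(y)=C(T_{i-1}-T_i).$$

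Thus $T_i\le e^{-ci}K_a(t)$. Finally,

$$y(t')^2\le K_a(t')\|\chi_{I_\nu}y\|_a^2\le CK_a(t')T_{\nu-1},$$

which proves (3.4a).

*(iv) The total length.* Let $X\triangleq\int a\sqrt{K_a}$ and $\ell\triangleq(1+X)^{-2/3}$. By (3.6), the last cell and the cells longer than $\ell$ contribute at most $C/\ell$ to $\int aK_a$. On the other cells $K_a\le C\ell$, by (3.7), so they contribute at most $C\sqrt\ell\,X$. This proves (3.4b). □

We now define the centers. Let $\varepsilon\in(0,1)$. The constants $c_0$ and $C_0$, which depend only on $k$, will be chosen below. Set

$$B\triangleq C_0M/\varepsilon,\qquad\alpha\triangleq1/\log B,\qquad\beta\triangleq B^{-20},\qquad\eta\triangleq c_0\alpha^{7/2}.$$

We take $C_0$ large, so that in particular $\alpha\le1/4$. A pair $(y,\lambda)\in H_k\times C[0,1]$ is *interior* if $s\triangleq b-y>0$ and $\lambda>0$. For such a pair and $\mu>0$, let

$$a\triangleq\lambda/s,\qquad\tilde a\triangleq a^{1-\alpha},\qquad w\triangleq\tilde a\,(K_{\tilde a}+\beta),\qquad r\triangleq\log\frac{\lambda s}{\mu w}. \tag{3.8}$$

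The pair is a *center* if $y+E^*\lambda=z$ and $r=0$. In that case, with $w$ held fixed, $y$ minimizes the barrier function $\frac12\|y-z\|^2-\mu\int w\log(b-y)$.

The following algorithm starts near a center for an auxiliary point $z_0$. It raises $\mu$ until $z_0$ can be exchanged for $z$, and then lowers $\mu$.

**Algorithm 3.1.**

*Data:* $z,b,\bar y,M,\varepsilon$. Let $N\triangleq\lceil8\eta^{-1}\log B\rceil$ and $\mu_i\triangleq B^{-4}\exp(\eta\min\{i,2N-i\})$.

*Step 0:* Set $i=0$, $y_0=\bar y$, $s_0=b-\bar y$ and $\lambda_0=s_0[\mu_0(K_0+\beta)/s_0^2]^{1/\alpha}$. Set $z_j=y_0+E^*\lambda_0$ for $j<N$, and $z_j=z$ for $j\ge N$.

*Step 1:* Evaluate (3.8) at $(y_i,\lambda_i)$ with $\mu=\mu_{i+1}$.

*Step 2:* Solve

$$\Delta y+E^*\Delta\lambda=z_{i+1}-z_i,\qquad\Delta\lambda/\lambda_i-\Delta y/s_i=-r. \tag{3.9}$$

*Step 3:* Set $(y_{i+1},\lambda_{i+1})=(y_i+\Delta y,\lambda_i+\Delta\lambda)$ and increase $i$ by one. Stop if $i=2N$; otherwise return to Step 1. □

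The algorithm maintains $y_i+E^*\lambda_i=z_i$. Elimination of $\Delta\lambda$ from (3.9) gives

$$(I+E^*aE)\Delta y=E^*(\lambda_ir)+z_{i+1}-z_i. \tag{3.10}$$

This is the optimality condition of an unconstrained linear-quadratic problem for a chain of $k$ integrators. Hence Steps 1 and 2 take one Riccati sweep each.

We first show that nearly central pairs stay away from the boundary. The use of continuity in $t$ for this purpose follows Lemma 2.1 of [Pol.1].

**Lemma 3.2.** Suppose that Assumption 3.1 holds and $C_0$ is sufficiently large. Let $(y,\lambda)$ be interior, with $\|y+E^*\lambda\|\le2M$, $\ B^{-4}\le\mu\le2B^4$ and $\|r\|_\infty\le1$. Then

$$\beta\int\tilde a\le1,\qquad\max a^\alpha\le C .$$

If $\mu=B^{-4}$, then also $\int\lambda s\le\varepsilon^2$.

**Proof.** Let $z'\triangleq y+E^*\lambda$, $\ \kappa\triangleq(K_{\tilde a}+\beta)^{1/2}$, $\ X\triangleq\int\tilde a\kappa$ and $\Lambda\triangleq\int\lambda$. The definition of $r$ reads

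$$s^2a^\alpha=\mu\kappa^2e^r. \tag{3.11}$$

Thus $\lambda=a^{1-\alpha/2}\kappa\sqrt\mu\,e^{r/2}$. Since $\tilde a\le1+a^{1-\alpha/2}$, we get $X\le2+2\Lambda/\sqrt\mu$. By (3.4b),

$$\int w\le C(1+X^{2/3})+\sqrt\beta X. \tag{3.12}$$

Moreover,

$$\Lambda/M\le\int\lambda(b-\bar y)=\int\lambda s+\langle z'-y,y-\bar y\rangle\le3\mu\int w+3M^2. \tag{3.13}$$

Combining these, we obtain

$$X\le2+CM\sqrt\mu\,(1+X^{2/3}+\sqrt\beta X)+6M^3/\sqrt\mu .$$

As $CM\sqrt{\mu\beta}\le1/4$, Young's inequality yields

$$X\le CM^3(\mu^{3/2}+\mu^{-1/2})\le B^{10}.$$

Hence $\beta\int\tilde a\le\sqrt\beta X\le1$. If $\mu=B^{-4}$, then (3.12) gives $\int\lambda s\le CM^2\mu^{2/3}\le\varepsilon^2$.

By (3.13), $\Lambda\le B^{15}$. Since $\|y\|\le2M+\Lambda$, the slack $s$ is $\frac12$-Hölder with constant $B^{16}$. By (2.2) and (3.2), $\kappa$ is $\frac12$-Hölder with constant 1.

Let $a$ attain its maximum $a_*$ at $t_*$; we may suppose that $a_*\ge1$. By (3.11), $s(t_*)^2\ge B^{-25}a_*^{-\alpha}$. Hence, for $|t-t_*|\le B^{-57}a_*^{-\alpha}$, we have $s(t)\le2s(t_*)$ and $\kappa(t)\ge\kappa(t_*)/2$. For these $t$, (3.11) gives $a(t)^\alpha\ge a_*^\alpha/120$. Therefore

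$$B^{20}\ge\int\tilde a\ge B^{-57}\,120^{-1/\alpha}a_*^{1-2\alpha}.$$

Since $B^\alpha=e$ and $\alpha\le1/4$, it follows that $a_*^{\alpha/2}\le120e^{77}$. □

For a continuous $w>0$ and $\gamma\in(0,1]$, define

$$\operatorname{dist}(t,t')\triangleq\Big|\int_t^{t'}w\Big|,\qquad\omega_\tau\triangleq\frac1{1+\gamma\operatorname{dist}(\tau,\cdot)},\qquad[\phi]_w\triangleq\sup_\tau\|\omega_\tau\phi\|_{L_2(w)}.$$

Taking $\int_0^tw$ as the variable of integration, we see that

$$[\phi]_w\le(2/\gamma)^{1/2}\|\phi\|_\infty , \tag{3.14}$$

however large $\int w$ may be. Also, $[\phi]_{w'}\le e^{2\theta}[\phi]_w$ whenever $\|\log(w'/w)\|_\infty\le\theta$.

**Lemma 3.3.** Let $(T\phi)(t)=\int T(t,t')\phi(t')w(t')\,dt'$, where $|T(t,t')|\le Ce^{-c\operatorname{dist}(t,t')}$. Suppose that $I-T$ has norm at most 1 on $L_2(w')$, where $\|\log(w'/w)\|_\infty\le\theta\le1$. Then

$$\|T\phi\|_\infty\le C\min\{\|\phi\|_\infty,[\phi]_w\},\qquad[\phi-T\phi]_w\le(1+C\gamma+C\theta)[\phi]_w .$$

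**Proof.** For every $t$,

$$\int(1+\operatorname{dist}(t,t'))^2e^{-c\operatorname{dist}(t,t')}w(t')\,dt'\le C. \tag{3.15}$$

This gives the bound by $\|\phi\|_\infty$. Together with the Schwarz inequality, it also gives $|T\phi(t)|\le C\|\omega_t\phi\|_{L_2(w)}$.

Next, with $\omega=\omega_\tau$, write

$$\omega(I-T)\phi=(I-T)(\omega\phi)+(T\omega-\omega T)\phi .$$

The norm of $I-T$ on $L_2(w)$ is at most $e^\theta$. Since $|\omega(t)-\omega(t')|\le\gamma\operatorname{dist}(t,t')\,\omega(t')$, Schur's test and (3.15) bound the norm of the last term by $C\gamma\|\omega\phi\|_{L_2(w)}$. □

**Lemma 3.4.** Let the hypotheses of Lemma 3.2 hold, and take the step (3.9) with a right side $\Delta z\triangleq z_{i+1}-z_i$ such that $\|\Delta z\|\le\eta\sqrt\mu$. For a suitable $C$, set

$$\delta_1\triangleq\|r\|_\infty+C\eta,\qquad\delta_2\triangleq[r]_w+C\eta\gamma^{-1/2}.$$

If $\delta_1\le c$, then the new pair is interior. Its weight $w^+$ and its residual $r^+$, for the same $\mu$, satisfy

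$$\|r^+\|_\infty\le(1-\alpha+C\delta_1)\delta_1+C\delta_2, \tag{3.16a}$$

$$[r^+]_{w^+}\le(1-\alpha+C\gamma+C\delta_1)\delta_2. \tag{3.16b}$$

**Proof.** *(i) The Newton step.* By Lemma 3.2, $a\le C\tilde a$, and clearly $\tilde a\le1+a$. Hence $\|\cdot\|_a$ and $\|\cdot\|_{\tilde a}$ are equivalent, and $cK_{\tilde a}\le K_a\le CK_{\tilde a}$. Using also (3.11) and $\beta\int\tilde a\le1$, we get

$$\mu K_a\le Cs^2,\qquad\operatorname{dist}(t,t')\le1+\Big|\int_t^{t'}\tilde aK_{\tilde a}\Big|\le C+C\Big|\int_t^{t'}aK_a\Big|. \tag{3.17}$$

Define $P\phi\triangleq v/s$, where $v\triangleq(I+E^*aE)^{-1}E^*(\lambda\phi)$. The kernel of $P$ with respect to $w$ is

$$\mu e^{r(t')}K_a(t,t')/(s(t)s(t')).$$

By (3.4a) and (3.17), it is bounded by $Ce^{-c\operatorname{dist}(t,t')}$. In $L_2(\lambda s)$,

$$\langle\phi,P\phi\rangle=\|v\|_a^2\ge\int av^2=\langle P\phi,P\phi\rangle,$$

so $I-2P$ has norm at most 1 there. Thus Lemma 3.3 applies to $T=2P$, with $w'=\lambda s/\mu$ and $\theta=\|r\|_\infty$.

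Let $\xi\triangleq-\Delta y/s$ and $\xi'\triangleq\Delta\lambda/\lambda$. By (3.9) and (3.10),

$$\xi'+\xi=-r,\qquad\xi'-\xi=-(I-2P)r+2\xi_0,\qquad\xi_0\triangleq s^{-1}(I+E^*aE)^{-1}\Delta z .$$

By (3.17), $|\xi_0|\le\sqrt{K_a}\,\|\Delta z\|/s\le C\eta$. We choose the constant in $\delta_1,\delta_2$ so that they dominate $\|r\|_\infty+2\|\xi_0\|_\infty$ and $[r]_w+2[\xi_0]_w$, respectively. Then $\xi$ and $\xi'$ are at most $C\delta_1$ in the maximum norm, and at most $C\delta_2$ in $[\cdot]_w$. For small $\delta_1$, the new pair is therefore interior.

Let $\Delta\triangleq\log(a^+/a)$. We have

$$\log\frac{\lambda^+s^+}{\lambda s}=-r+o_1,\qquad\Delta=\xi'-\xi+o_2,\qquad|o_1|,|o_2|\le\xi^2+\xi'^2 .$$

Thus $\|o_j\|_\infty\le C\delta_1^2$ and $[o_j]_w\le C\delta_1\delta_2$. By Lemma 3.3,

$$\|\Delta\|_\infty\le\min\{C\delta_1,\ \delta_1+C\delta_1^2+C\delta_2\},\qquad[\Delta]_w\le(1+C\gamma+C\delta_1)\delta_2. \tag{3.18}$$

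*(ii) The change of weight.* For $\tau\in[0,1]$, let $\tilde a_\tau\triangleq\tilde a\,e^{\tau(1-\alpha)\Delta}$. Let $K_\tau$ be its kernel, and let $w_\tau\triangleq\tilde a_\tau(K_\tau+\beta)$. By (3.2), $\|\log(w_\tau/w)\|_\infty\le2\|\Delta\|_\infty$. Differentiation of $(I+E^*\tilde a_\tau E)^{-1}$ gives

$$\frac{\partial}{\partial\tau}\log w_\tau=(1-\alpha)(I-Q_\tau)\Delta,\qquad(Q_\tau\phi)(t)\triangleq\frac{\int K_\tau(t,t')^2\tilde a_\tau(t')\phi(t')\,dt'}{K_\tau(t)+\beta}.$$

The operator $Q_\tau$ is self-adjoint on $L_2(w_\tau)$. It is positive semidefinite, because the pointwise square of a positive semidefinite kernel is positive semidefinite. Its kernel is nonnegative, and $Q_\tau1\le1$ because $\|K_\tau(t,\cdot)\|^2_{\tilde a_\tau}=K_\tau(t)$. Hence $0\le Q_\tau\le I$.

By (3.4a) and (3.17), the kernel of $Q_\tau$ with respect to $w$ is at most $Ce^{-c\operatorname{dist}(t,t')}$. Thus Lemma 3.3 applies to $Q_\tau$, with $\theta\le C\delta_1$. Finally,

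$$r^+=o_1-(1-\alpha)\int_0^1(I-Q_\tau)\Delta\,d\tau .$$

Lemma 3.3 and (3.18) now give (3.16a), and (3.16b) with $[\cdot]_w$ on the left. Passing to $[\cdot]_{w^+}$ costs a factor $1+C\delta_1$. □

**Theorem 3.1.** There are constants $c_0,C_0,C$, depending only on $k$, such that under Assumption 3.1, Algorithm 3.1 generates only interior pairs and stops after at most $C\log^{9/2}(M/\varepsilon)$ steps. Its output satisfies $\|y_{2N}-y^*\|\le\varepsilon$, where $y^*$ solves (3.1).

**Proof.** Let $w_i,r_i$ be given by (3.8) at $(y_i,\lambda_i,\mu_i)$, and let $\gamma\triangleq c_1\alpha$. We prove by induction that

$$\|r_i\|_\infty\le c_1\alpha,\qquad[r_i]_{w_i}\le c_2\alpha^2. \tag{3.19}$$

The constants $c_1,c_2,c_0,1/C_0$ are chosen small in this order.

Initially $a\le\tilde a\le B^{-2}$. Hence $\lambda_0\le1$, $\|z_0\|\le2M$, and

$$0\le r_0=\log\frac{K_0+\beta}{K_{\tilde a}+\beta}\le B^{-2}.$$

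By (3.14), (3.19) holds for $i=0$ when $C_0$ is large. Also, $z_{i+1}\ne z_i$ only when $i+1=N$, and then $\|z_{i+1}-z_i\|\le3M\le\eta\sqrt{\mu_N}$.

Suppose that (3.19) holds. Replacing $\mu_i$ by $\mu_{i+1}$ changes $r_i$ by $\pm\eta$. Since $\eta=c_0\alpha^{7/2}$, (3.14) shows that, for small $c_0$,

$$\delta_1\le(1+\alpha/4)c_1\alpha,\qquad\delta_2\le(1+\alpha/4)c_2\alpha^2 .$$

For small $c_1$, Lemma 3.4 applies, and both factors in parentheses in (3.16) are at most $1-\alpha/2$. Hence $[r_{i+1}]_{w_{i+1}}\le c_2\alpha^2$, and

$$\|r_{i+1}\|_\infty\le(1-\alpha/4)c_1\alpha+2Cc_2\alpha^2\le c_1\alpha$$

if $c_2\le c_1/(8C)$. This proves (3.19).

The final pair $(y,\lambda)$ satisfies $y-z=-E^*\lambda$. Since $y$ is feasible, $\langle y^*-z,y-y^*\rangle\ge0$. Therefore, by Lemma 3.2,

$$\|y-y^*\|^2\le\langle y-z,y-y^*\rangle=\int\lambda(y^*-y)\le\int\lambda s\le\varepsilon^2 .$$

Finally, $2N\le C\log^{9/2}(M/\varepsilon)$. □

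We can now assemble the implementable algorithm for $\mathbf P$.

**Algorithm 3.2.** Given $\varepsilon\in(0,1)$, run Algorithm 2.1, computing each projection onto $Y^j$, $j\le q_1$, by Algorithm 3.1 with tolerance $\varepsilon^2/q$ and the smallest admissible $M$. □

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.2 hold at a Kuhn-Tucker pair $(\hat u,\hat\nu)$. Let $\rho,r_0,\sigma$ be as in Theorem 2.1, and let $\|\zeta_0-\hat\zeta\|\le r_0/2$. There is a constant $C$ such that, for every sufficiently small $\varepsilon$, Algorithm 3.2 produces a control $u\in G$ and a multiplier $\nu$ with

$$\|u-\hat u\|_2\le\varepsilon,\qquad\|\nu-\hat\nu\|\le\varepsilon .$$

To do so, it uses at most $C\log(1/\varepsilon)$ integrations of the state and adjoint equations and projections onto $G$, and at most

$$C\log^{11/2}(1/\varepsilon)$$

Riccati sweeps, each of dimension at most $\max_jk_j$. The error in the cost, and the violation of the constraints uniformly in $t$, are at most $C\varepsilon$.

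In the convex case, Assumption 2.2(a) is automatic and $r_0$ is arbitrary, so $\zeta_0$ may be any point.

**Proof.** Suppose that $\|\zeta_i-\hat\zeta\|\le r_0/2$ and $\varepsilon^2\le(1-\vartheta)r_0/4$. By Theorem 3.1, each projection is computed with error at most $\varepsilon^2$. The computed $\tilde\zeta_i$ therefore lies within $r_0$ of $\hat\zeta$, and the computed $\zeta_{i+1}$ lies within $2\varepsilon^2$ of the exact one. By Theorem 2.1,

$$\|\zeta_{i+1}-\hat\zeta\|\le\vartheta\|\zeta_i-\hat\zeta\|+2\varepsilon^2\le r_0/2 .$$

By induction,

$$\|\zeta_i-\hat\zeta\|\le\vartheta^ir_0+2\varepsilon^2/(1-\vartheta).$$

For small $\varepsilon$, this is at most $\varepsilon$ after $C\log(1/\varepsilon)$ iterations.

All the points to be projected lie in a fixed bounded set, so the numbers $M$ are uniformly bounded. By Theorem 3.1, each iteration takes at most $C\log^{9/2}(1/\varepsilon)$ sweeps, besides two evaluations of $F$ and two projections onto $G$. The bounds on the cost and the constraints follow from (2.2) and the Lipschitz continuity of $f$ and $\Gamma$. □

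## 4. A Special Case

We now derive Assumption 2.2(b) from familiar conditions. Suppose that the contact set $\{\hat s^j=0\}$ of each state constraint is the disjoint union of an arbitrary compact set $S^j$ and finitely many *touch points*. Either part may be empty. Let $\hat x\triangleq x^{\hat u}$.

**Assumption 4.1.** For some $\delta>0$:

(i) There is a bounded measurable $m\times q_1$ matrix function $W$ such that, almost everywhere, $\hat u(t)+W(t)\xi\in U$ for all $|\xi|\le\delta$, and $D^j(\hat x(t))W(t)=e_j^T$ on a neighborhood $O^j$ of $S^j$.

(ii) If $t_0$ is a touch point of constraint $j$, then $k_j\ge2$ and $\hat s^j(t)\ge\delta(t-t_0)^2$ near $t_0$.

(iii) The values of $\Gamma'v$ at the touch points and in the active end-point constraints can be assigned arbitrarily, using directions $v$ such that $\hat u\pm\tau v\in G$ for some $\tau>0$ and $(\Gamma'v)^j=0$ near $S^j$ for all $j\le q_1$. □

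If no end-point constraint is active, we may take $S^j$ to be the whole contact set, and then only (i) remains. For polyhedral $U$, (i) follows from uniform linear independence of the rows $D^j$ of the nearly active state constraints, together with the normals of the nearly active faces of $U$. One forms $W$ from a right inverse of the matrix of these rows. This is the usual hypothesis for higher order constraints, and the proof below adapts the surjectivity argument of [Bon.1]. Conditions (ii) and (iii) cover touch points on saturated control arcs, where pointwise independence fails.

**Theorem 4.1.** Assumptions 2.1 and 4.1 imply Assumption 2.2(b).

**Proof.** Since $0\notin S^j$, we may take $O^j$ to be a finite union of disjoint, relatively open intervals $I$, whose left end points $t_I$ are positive and lie outside $S^j$. Let $\chi_I$ be smooth, equal to 1 near $t_I$ and to 0 near $S^j$.

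Let $\phi$ be as in Assumption 2.2(b). For $v=W\xi$, let $\delta x$ be the first variation of the state, and let $y^j\triangleq(\Gamma'v)^j$. The derivatives of $y^j$ of order less than $k_j$ are linear functions of $\delta x$. By (2.3), on $O^j$ we have

$$(y^j)^{(k_j)}=c^j\delta x+\xi^j,$$

where $c^j$ is a bounded row vector function.

Let $p_I$ be the Taylor polynomial of degree $k_j-1$ of $y^j-\phi^j$ at $t_I$. Set $\xi^j=0$ outside $O^j$, and on each interval $I$ of $O^j$ set

$$\xi^j=(\phi^j+\chi_Ip_I)^{(k_j)}-c^j\delta x .$$

This is a causal linear feedback law. The variational equation can therefore be solved successively between the finitely many times $t_I$. Gronwall's inequality gives $\|\delta x\|_\infty\le C\|\phi\|$. Hence $\|v\|\le C\|\phi\|$ and $\|\xi\|_\infty\le C$, so that $\hat u\pm cv\in G$ by (i). On $I$ we have $y^j=\phi^j+\chi_Ip_I$, and thus $y^j=\phi^j$ on a fixed neighborhood of $S^j$.

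By (iii), we can add to $v$ a combination of finitely many fixed directions, with coefficients at most $C\|\phi\|$, so that $\Gamma'v$ agrees with $\phi$ also at the touch points and in the active end-point constraints. Since $\|\phi\|\le\sqrt q$ and $G$ is convex, we still have $\|v\|\le C\|\phi\|$ and $\hat u\pm cv\in G$, with new constants.

The difference $(\Gamma'v-\phi)^j$ has norm at most $C\|\phi\|$ and vanishes on a fixed neighborhood of $S^j$. Near a touch point $t_0$ it is bounded by $C\|\phi\|\,|t-t_0|$, because $k_j\ge2$. By (ii), this is at most $C\|\phi\|\sqrt{\hat s^j}$. Everywhere else, and in the inactive end-point constraints, $\hat s^j$ is bounded below by a positive constant, and the required inequality follows from (2.2). □

As an illustration, consider Robbins' problem [Rob.1] of minimizing $\int(x+\frac12u^2)$ subject to $x'''=u$ and $x\ge0$, on a finite horizon scaled to $[0,1]$, with $x(0)>0$. Add any control bounds from which $\hat u$ stays uniformly away near the contact set; they may be active elsewhere. This is the convex case, and Assumption 4.1 holds with $S^1$ equal to the whole contact set. Theorem 3.2 therefore applies from any starting point, even when there are infinitely many contact times.

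## 5. Conclusion

For control-affine problems with a positive definite quadratic control cost, near a solution satisfying Assumption 2.2, the continuum of state and control constraints costs only a polylogarithmic number of integrations. The nonlinear dynamics are integrated $O(\log(1/\varepsilon))$ times. The barrier computations involve only chains of integrators, and their number does not depend on the shape of the contact set.

The result has limits. It is local outside the convex case. It counts exact integrations, not arithmetic operations. The constants in Section 3 are very large, and we report no numerical experiments. We have not settled whether a barrier method admits such a bound when Assumption 2.2(b) is replaced by Slater's condition alone, or when $R$ is singular.
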